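# Model-Free Non-Stationary RL with a Budget on Values: Minimax-Optimal Regret without Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning (RL) when rewards and transitions change over time. Existing dynamic regret bounds depend on the total variation $\Delta$ of the model. We show that it suffices to control the total variation $\Delta_Q$ of the optimal $Q$-function, which can be zero even when $\Delta$ grows linearly. With $S$ states, $A$ actions, $H$ steps per episode and $T$ steps in total, our model-free algorithm has dynamic regret
$$\widetilde O\big(S^{1/3}A^{1/3}\Delta_Q^{1/3}H^{2/3}T^{2/3}+\sqrt{SAH^3T}\big)$$
for every $T$, without knowing any budget. A lower bound shows that the first term is optimal in all five parameters. For large $T$, the same algorithm also satisfies this bound with $\Delta$ in place of $\Delta_Q$, which removes the $H^{1/3}$ gap left by Mao et al. (2020). Finally, a $T^{2/3}$ rate with polynomial factors remains attainable when only the optimal action gaps have bounded variation.

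## 1. Introduction

An RL agent often works in an environment that does not stay fixed: demand shifts, traffic changes, and other agents learn. The usual model is a sequence of Markov decision processes (MDPs) whose rewards and transitions have total variation at most $\Delta$.

For this model, Mao et al. (2020) gave a model-free algorithm with dynamic regret $\widetilde O(S^{1/3}A^{1/3}\Delta^{1/3}HT^{2/3})$ when $\Delta$ is known and $T$ is large. They proved a lower bound with $H^{2/3}$ in place of $H$, and conjectured that the lower bound could be raised.

The budget $\Delta$ counts many changes that do not matter for decisions.

- **Changes that preserve values.** A change may only move probability between equally valuable states, or be offset by a change in rewards. It still counts fully toward $\Delta$.
- **Multi-agent RL.** An opponent may change its policy in every episode while barely affecting the values of our best response. Then $\Delta$ can be linear in $T$, and the bound above says nothing.

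Ignoring such changes is not automatic. The analysis of Mao et al. compares the kernel that produced old samples with the current kernel, and arbitrary kernels can make learning exponentially hard in $H$ (Tian et al. 2021). We give an analysis that never compares two kernels.

| Result | Dynamic regret, up to logarithms | Model-free | Needs the budget |
|---|---|---|---|
| Domingues et al. (2021) | $SA^{1/2}\Delta^{1/3}H^{4/3}T^{2/3}$ | no | yes |
| Mao et al. (2020), Thm. 3 | $(SA\Delta)^{1/3}HT^{2/3}$ | yes | yes |
| Mao et al. (2020), Thm. 4 | $(SA\Delta)^{1/3}HT^{2/3}+(HT)^{3/4}$ | yes | no |
| Wei and Luo (2021) | $(SA\Delta)^{1/3}H^{5/3}T^{2/3}$ | yes | no |
| **Theorem 2** | $(SA\min\{\Delta,\Delta_Q\})^{1/3}H^{2/3}T^{2/3}$ | yes | no |
| **Lower bound, Theorem 3** | $(SAB)^{1/3}H^{2/3}T^{2/3}$ for $\Delta,\Delta_Q\le B$ | | |

*Table 1. Bounds for large $T$. Terms of order $\sqrt T$ or less are omitted.*

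**Main Contributions.**

1. We replace the budget on the model by a budget on optimal values, and determine the minimax regret under it for all but vanishingly small budgets. Since $\Delta_Q\le H\Delta$, this already implies the rate of Mao et al.
2. One model-free algorithm attains the optimal leading term for both $\Delta_Q$ and $\Delta$, knowing neither, with adversarial initial states. In particular, the lower bound of Mao et al. cannot be raised beyond logarithmic factors for large $T$.
3. We weaken the budget further, to the variation of the optimal action gaps. This extension is computationally inefficient, and we do not claim that it is optimal in $S,A,H$.

**Related Works.** Variation budgets and periodic restarts go back to Besbes et al. (2014) for bandits. Cheung et al. (2020) and Domingues et al. (2021) give model-based methods for MDPs. The closest work to ours is Mao et al. (2020), whose Lemma 1 bounds the drift of $Q^\star$ by the drift of the model. Their regret analysis needs both drifts to be small.

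Wei and Luo (2021) adapt to unknown budgets by randomly scheduling learners at many time scales, following Auer et al. (2019) and Chen et al. (2019). We borrow this scheduling idea, but our test compares realized rewards and uses no optimistic value estimates. Gerogiannis et al. (2026) treat piecewise stationary MDPs under reachability and separation assumptions. They also report a conditioning error in the analysis of Wei and Luo. Our proof does not rely on that analysis.

Our base learners use the step sizes of Jin et al. (2018) and the reference-advantage decomposition of Zhang et al. (2020). Q-learning on exponentiated values appears in risk-sensitive RL (Fei et al. 2021). Exploration through risk seeking and bonuses of order $1/n$ appear in O'Donoghue (2021) and Lee and Oh (2025). Tian et al. (2021) run a model-free learner under changing kernels, but compete with the minimax value of a game instead of each episode's optimum.

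**Outline.** Section 2 sets up the problem. Sections 3 and 4 present the base learners and their guarantees. Section 5 contains the main theorem, and Section 6 the lower bound. Sections 7 and 8 treat action gaps and multi-agent RL. The longer proofs are in the appendices.

## 2. Preliminaries

**Model.** There are $M$ episodes of $H$ steps, and $T=MH$. At step $h$ of episode $m$, action $a$ in state $s$ produces a reward in $[0,1]$ and a next state, with a joint law that depends only on $(m,h,s,a)$. The mean reward is $r^m_h(s,a)$ and the kernel is $P^m_h(\cdot\mid s,a)$. The optimal value functions of episode $m$ are $V^{m,\star}_h$ and $Q^{m,\star}_h$.

Unless stated otherwise, the MDPs and the initial states $s^m_1$ are arbitrary but fixed in advance. An *adaptive* environment may choose them at the start of each episode, using the past.

**Dynamic Regret.** Let $\pi^m$ be the policy followed in episode $m$. It may depend on the history within the episode. The dynamic regret is
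$$\mathcal R=\sum_{m=1}^M\big(V^{m,\star}_1-V^{m,\pi^m}_1\big)(s^m_1).$$

**Variation.** The model budgets are
$$\Delta_r=\sum_{m<M}\sum_h\max_{s,a}|r^{m+1}_h-r^m_h|(s,a),\qquad 
\Delta_p=\sum_{m<M}\sum_h\max_{s,a}\|(P^{m+1}_h-P^m_h)(\cdot\mid s,a)\|_1 .$$
Put $\Delta=\Delta_r+\Delta_p$ and $\Delta_w=\Delta_r/H+\Delta_p\le\Delta$. The *value budget* is
$$\Delta_Q=\sum_{m<M}\|Q^{m+1,\star}-Q^{m,\star}\|_\infty ,$$
where the norm is a maximum over $(h,s,a)$. Passing to a subsequence of episodes increases none of these budgets.

By the Bellman equation, the change of $Q^\star_h$ between two episodes is at most the sum of the change of $r_h$, $H$ times the change of $P_h$, and the change of $Q^\star_{h+1}$. Hence
$$\Delta_Q\le \Delta_r+H\Delta_p=H\Delta_w. \tag{1}$$

No reverse inequality holds. Take tables $W_h(s),g_h(s,a)\in[0,\frac14]$ with $W_{H+1}=0$ and $\min_ag_h(s,a)=0$. For *any* sequence of kernels, set
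$$r^m_h(s,a)=\tfrac12+W_h(s)-P^m_hW_{h+1}(s,a)-g_h(s,a). \tag{2}$$
Then $Q^{m,\star}_h=\frac{H-h+1}2+W_h-g_h$. So $\Delta_Q=0$, while $\Delta$ can be of order $T$.

**Concentration.** Let $\iota=c\log(2SAT/\delta)$ for a large absolute constant $c$. Each proof uses at most $(2SAT)^{O(1)}$ events of failure probability $e^{-\iota}$, so they hold together with probability at least $1-\delta$.

We use the Azuma–Hoeffding inequality and the following Chernoff bounds. If $W_k\in[0,b]$ are adapted, with conditional means $\mu_k$, then each of
$$\sum W_k\le2\sum\mu_k+b\iota,\qquad \sum\mu_k\le2\sum W_k+2b\iota \tag{3}$$
fails with probability at most $e^{-\iota}$.

## 3. Algorithms: ExpQ and RefQ

Let $\alpha_n=\frac{H+1}{H+n}$ and $\alpha^i_n=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$. Then
$$\sum_{i=1}^n\alpha^i_n=1,\qquad \alpha^1_n\le\dots\le\alpha^n_n=\alpha_n,\qquad \sum_{n\ge i}\alpha^i_n=1+\frac1H. \tag{4}$$
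The first identity holds because $\alpha_1=1$. Monotonicity follows from $\alpha^{i+1}_n/\alpha^i_n=(H+i)/i$. The last identity is in Lemma 4.1 of Jin et al. (2018).

The first learner keeps an optimistic estimate $Z$ of $e^{\lambda Q^\star}$. Convexity of the exponential supplies a variance bonus, so no variance has to be estimated. This matters because a value budget lets variances change freely.

> **Algorithm 1: ExpQ$(K)$.**
> Set $\lambda=\min\{1/H,\ \iota\sqrt{SA/K}\}$ and $b_n=e^2\iota\alpha_n$. Initialize $Z_h\equiv e$ for $h\le H$, and $Z_{H+1}\equiv1$.
>
> In state $s$ at step $h$, play $a\in\arg\max Z_h(s,\cdot)$ and observe $(R,s')$. If this is the $n$-th visit to $(h,s,a)$, update
> $$Z_h(s,a)\leftarrow(1-\alpha_n)Z_h(s,a)+\alpha_n\Big(e^{\lambda R}\max_{a'}Z_{h+1}(s',a')+b_n\Big).$$

The second learner is more accurate when the model itself is stable. It uses ExpQ to obtain rough reference values.

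> **Algorithm 2: RefQ$(K)$.**
> Set $N_0=\lceil(600\iota)^2S^2AH^5\rceil$, $K_1=SHN_0$ and $\theta=\sqrt{SA/(HK)}$. Keep one copy of ExpQ$(K_1)$, the *scout*. Initially every $(h,s)$ with $h\le H$ is *unsettled*, with $V_h(s)=\bar V_h(s)=H+1$. Step $H+1$ is settled, with $V=\bar V=0$. Updates take effect at the end of each episode.
>
> 1. On reaching an unsettled $(h,s)$, hand the rest of the episode to the scout. After $N_0$ handovers at $(h,s)$, declare it settled. Fix $\bar V_h(s)$ to be 1 plus the scout's average return in those handovers.
> 2. Before any handover, play $a\in\arg\max Q_h(s,\cdot)$ and record
> $$X=R+\bar V_{h+1}(s')-\bar V_h(s),\qquad Y=V_{h+1}(s')-\bar V_{h+1}(s').$$
> 3. A triple with no records has $Q_h(s,a)=H+1$. With $n\ge1$ records,
> $$Q_h(s,a)=\bar V_h(s)+\frac1n\sum_iX_i+\sum_i\alpha^i_nY_i+\beta,\qquad \beta=\frac\theta n\sum_iX_i^2+\frac{\iota}{\theta n}+3\sqrt{\frac{H\iota}n}.$$
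> At a settled state, $V_h(s)$ is $\max_aQ_h(s,a)$ clipped to $[\bar V_h(s)-3,\bar V_h(s)]$.

Both learners store $O(SAH)$ numbers.

## 4. Analysis

Because the scout starts in mid-episode, we state the first lemma for *runs*. A run begins at some step and state of some MDP, and continues to the end of the episode.

**Lemma 1.** *Let ExpQ$(K)$ make at most $\min\{K,M\}$ runs, whose MDPs and starting points may be chosen adaptively. Let $\Gamma$ be the variation of $Q^\star$ along these runs. With probability at least $1-2SATe^{-\iota}$, for every $h$, the runs that start at step $h$ have total regret at most*
$$150\,\iota H^2\sqrt{SAK}+42K\Gamma .$$

The proof lowers all $H$ layers of $Q^\star$ by the same amount, namely the drift accumulated so far. The result decreases over time and is a subsolution of the current Bellman equation, whatever the current kernel is. Drift is therefore paid once per episode instead of once per step.

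**Lemma 2.** *Let $K\ge HK_1^2$. Run RefQ$(K)$ on at most $K$ fixed episodes whose variation satisfies $H\Delta_w\le1/(86SH)$. With probability at least $1-12SATe^{-\iota}$, its regret is $O(\iota^2\sqrt{SAH^3K}+KH\Delta_w)$.*

The proofs are in Appendices A and B. Periodic restarts give the first theorem.

**Theorem 1 (known budget).** *Suppose that a possibly adaptive environment satisfies $\Delta_Q\le B$, where $B>0$. Restart ExpQ$(K)$ every $K=\min\{M,\lceil(SAH^4M^2/B^2)^{1/3}\rceil\}$ episodes. With probability at least $1-\delta$,*
$$\mathcal R=\widetilde O\big((SAB)^{1/3}H^{2/3}T^{2/3}+\sqrt{SAH^3T}\big).$$

*Proof.* There are at most $2M/K$ epochs, so Lemma 1 gives $\mathcal R\le300\iota MH^2\sqrt{SA/K}+42KB$. The last term is absent when $K=1$. Substitute $K$. ∎

## 5. Unknown Variation Budgets

The following procedure takes two learners $\mathcal A_1,\mathcal A_2$ and a constant $C\ge2H^2\iota$. It follows a *leader*, and replaces it when freshly started *auditors* outperform it too often. Write $\rho_\ell=\sqrt{C\ell}$, and let $\bar M$ be the least power of two with $\bar M\ge M$.

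> **Algorithm 3: Audit-Restart.**
> Start with $K=\bar M$ and $b=1$. Repeat the following epoch until episode $M$.
>
> 1. The leader is a fresh copy of $\mathcal A_b(K)$. For each *class* $(j,\ell)\in\{1,2\}\times\{1,2,4,\dots,K\}$, cut the next $K$ episodes into blocks of length $\ell$. Each block gets an auditor, a fresh copy of $\mathcal A_j(\ell)$, which is *active* independently with probability $\sqrt{\ell/K}$. Let $L$ be one plus the number of classes.
> 2. In each episode, draw a uniform label from the leader and the classes. On the leader's label, run and update the leader. On a class's label, run and update its current auditor if that auditor is active and not dismissed. Otherwise follow the leader's policy and discard the data.
> 3. An active auditor's *score* $F$ is the reward collected so far in its block under its label, minus the reward collected there under the leader's label. It is *dismissed* once $F<-3\rho_\ell$. If it completes its block undismissed with $F\ge2\rho_\ell$, it raises an *alarm*.
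> 4. The epoch ends and is *rejected* as soon as it has more than $4L+\iota$ alarms. Otherwise it ends after $K$ episodes. Switch $b$ after every rejection. Halve $K$ after $\bar M/K$ rejections at the current $K$.

Call an interval of episodes *$(j,K)$-calm* if $\mathcal A_j(K)$, run on any fixed set of at most $K$ of its episodes, has regret at most $\rho_K$ except with probability $(2SAT)^5e^{-\iota}$. Call it *$K$-calm* if this holds for some $j$. Let $\nu(K)$ be the largest number of disjoint intervals that are not $K$-calm.

**Proposition 1.** *With probability at least $1-\delta$, Audit-Restart satisfies*
$$\mathcal R\le O(\iota^2)\sum_{K\in\{1,2,4,\dots,\bar M\}}\min\Big\{\frac{\bar M}K,\ 1+\nu(K)\Big\}\sqrt{CK}.$$

The proof is in Appendix C. For the main theorem we make these choices:

- $C=c'\iota^4SAH^4$ for a large absolute constant $c'$, and $K_0=H^2K_1^2$.
- $\mathcal A_1(K)$ is ExpQ$(K)$.
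- For $K\ge K_0$, $\mathcal A_2(K)$ starts a fresh RefQ$(\lceil K/H\rceil)$ every $\lceil K/H\rceil$ of its own episodes. For $K<K_0$, it equals $\mathcal A_1(K)$.

Only one auditor per class exists at a time, so the memory is $O(SAH\log(2T))$.

**Theorem 2 (main theorem).** *For every $T$, with probability at least $1-\delta$, this algorithm satisfies both*
$$\mathcal R=\widetilde O\Big((SA\Delta_Q)^{1/3}H^{2/3}T^{2/3}+\sqrt{SAH^3T}\Big), \tag{5}$$
$$\mathcal R=\widetilde O\Big((SA\Delta_w)^{1/3}H^{2/3}T^{2/3}+\sqrt{SAH^3T}+S^6A^2H^{14}\Delta_Q\Big). \tag{6}$$
*In particular, $\mathcal R=\widetilde O((SA\Delta)^{1/3}H^{2/3}T^{2/3})$ once $T\ge\mathrm{poly}(S,A,H)(\Delta+\Delta^{-2})$.*

*Proof.* We first record a calculation. Suppose $\nu(K)\le B\sqrt{K/C_0}$. Since $\min\{x,y\}\le x^{2/3}y^{1/3}$, the $K$-th summand in Proposition 1 is at most
$$\sqrt{CK}+\sqrt{C/C_0}\,\min\{\bar M\sqrt{C_0/K},\,BK\}\le\sqrt{CK}+\sqrt{C/C_0}\,(C_0B)^{1/3}\bar M^{2/3}. \tag{7}$$

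Take $C_0=SAH^4$. By Lemma 1, an interval with value variation at most $\sqrt{C_0/K}$ is $(1,K)$-calm. So (7) applies with $B=\Delta_Q$, which proves (5).

Now let $K\ge K_0$, and consider an interval on which $\Delta_w\le\sqrt{C_0/K}$. There $H\Delta_w\le H^2\sqrt{SA}/K_1\le1/(86SH)$. Lemma 2 therefore applies to each of the at most $H$ copies of RefQ. Their total regret is $O(\iota^2H^2\sqrt{SAK}+K\Delta_w)\le\rho_K$, so the interval is $(2,K)$-calm.

Thus (7) applies with $B=\Delta_w$ for $K\ge K_0$. By the left side of (7) with $B=\Delta_Q$, the summands with $K<K_0$ total $\widetilde O(\sqrt{CM}+K_0\Delta_Q)$. This proves (6). The last claim follows from (1). ∎

**Remark 1.** Neither bound implies the other. In example (2), only (5) is useful. When $\Delta_Q$ is of order $H\Delta_w$, the leading term of (6) is smaller by a factor $H^{1/3}$.

## 6. Lower Bounds

**Theorem 3.** *Let $S,A,H\ge2$, $M\ge1$ and $B>0$. For every algorithm there is a fixed environment with $\Delta_Q\le B$ and $\Delta\le B$ such that*
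$$\mathbb E\,\mathcal R=\Omega\big(\min\{T,\ (SAB)^{1/3}H^{2/3}T^{2/3}\}\big).$$

The proof, in Appendix D, adapts the two-state chains of Jaksch et al. (2010) as used by Mao et al. The additional point is that $V^\star$ stays fixed when the best actions change, so the changes in different layers do not add up in $\Delta_Q$.

Regret never exceeds $T$. Theorems 2 and 3 therefore determine the minimax regret over $\{\Delta_Q\le B\}$, up to logarithms, for every $B\ge\sqrt{SAH^5/T}$.

## 7. Extension to Action Gaps

Let $g^m_h(s,a)=V^{m,\star}_h(s)-Q^{m,\star}_h(s,a)$, and put
$$\Delta_g=\sum_{m<M}\|g^{m+1}-g^m\|_\infty\le2\Delta_Q .$$
If $W$ in (2) varies with $m$, then $\Delta_g=0$ although $\Delta_Q$ can grow linearly.

**Theorem 4.** *There is an algorithm, using no budget, that with probability at least $1-\delta$ satisfies*
$$\mathcal R=\widetilde O\big((SA)^{5/6}\Delta_g^{1/3}H^{11/6}T^{2/3}+SAH^{5/2}\sqrt T\big).$$

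The exponents of $\Delta_g$ and $T$ are optimal by Theorem 3. Stability of the optimal *policy* alone would not suffice: in the hard instances of Tian et al. (2021), one policy is optimal in every episode, yet the regret is $\Omega(\min\{M,\sqrt{2^HM}\})$.

The learner, given in Appendix E, maintains weights on candidate gap tables. It rests on the identity behind regret-based estimation of treatment regimes (Murphy 2003, Robins 2004): the return plus the gaps incurred has the same mean under every policy.

## 8. Application to Multi-Agent RL

Suppose an unobserved opponent chooses a Markov policy before each episode, using the past. Our agent then faces an adaptive sequence of MDPs, and $Q^{m,\star}$ is the action-value function of its best response.

If $\Delta_Q=O(T^\beta)$ for a known $\beta\in(0,1)$, Theorem 1 gives regret $\widetilde O(T^{(2+\beta)/3})$ against the best response of each episode, for fixed $S,A,H$. Mao et al. obtain this rate by assuming that the opponent makes $O(T^\beta)$ switches. Their assumption implies ours by (1). Ours also allows a switch in every episode.

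## 9. Concluding Remarks

A budget on optimal values is enough for model-free RL to attain the minimax $T^{2/3}$ rate, and the budget need not be known. Several points remain unresolved:

- The $\sqrt T$ term in (5) exceeds the stationary minimax rate by $\sqrt H$. We do not know whether arbitrary kernels force this.
- The last term in (6) has a large coefficient.
- Theorems 2 and 4 assume an environment fixed in advance.
- The learner in Theorem 4 takes exponential time, and its factors in $S,A,H$ do not match the lower bound.

## Appendix A. Proof of Lemma 1

If $\iota\sqrt{SA/K}>1/H$, the bound exceeds $HK$ and is trivial. So let $\lambda=\iota\sqrt{SA/K}\le1/H$.

Index the runs by $k$, and let $Z^k$ be the table before run $k$. Define
$$\Gamma_k=\sum_{j<k}\|Q^{j+1,\star}-Q^{j,\star}\|_\infty,\qquad \underline Z^k=\exp\big(\lambda(Q^{k,\star}-\Gamma_k)\big).$$
Each entry of $\underline Z^k$ is at most $e$ and nonincreasing in $k$.

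**Step 1: concentration.** Fix $(h,s,a)$ and $n\le M$. Let the $i$-th visit occur in run $k_i$, and set
$$\xi_i=R_i+V^{k_i,\star}_{h+1}(s_i')-Q^{k_i,\star}_h(s,a),$$
with $\xi_i=0$ if there is no such visit. These are martingale differences with $|\lambda\xi_i|\le1$.

For $0\le t\le1/e$, the function $\phi(u)=\exp(t(1-e^u))$ is concave on $u\le1$, because $\phi''=te^u(te^u-1)\phi$. By Jensen's inequality, $\phi(\lambda\xi_i)$ has conditional mean at most 1. Take $t=\alpha^i_n/(e\alpha_n)$, multiply over $i$, and apply Markov's inequality. Except with probability $e^{-\iota}$,
$$\sum_{i\le n}\alpha^i_ne^{\lambda\xi_i}\ge1-e\iota\alpha_n. \tag{8}$$
Assume (8) for all $(h,s,a,n)$.

**Step 2: optimism.** We show by induction that $Z\ge\underline Z^k$ both before and after run $k$. Before the run, this follows from the initialization or from monotonicity of $\underline Z^k$.

After the run, an entry with $n\ge1$ visits equals $\sum_i\alpha^i_n(Y_i+b_i)$, where
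$$Y_i:=e^{\lambda R_i}\max_{a'}Z^{k_i}_{h+1}(s_i',a')\ge\exp\big(\lambda(R_i+V^{k_i,\star}_{h+1}(s_i')-\Gamma_{k_i})\big)\ge\underline Z^k_h(s,a)\,e^{\lambda\xi_i}.$$
By (8), the entry is at least $\underline Z^k_h(s,a)(1-e\iota\alpha_n)+b_n\ge\underline Z^k_h(s,a)$.

**Step 3: summing the update errors.** Let $\underline Z$ be $\underline Z^k$ for the last run. Then $\underline Z\ge\exp(\lambda(Q^{k,\star}-2\Gamma))$ for all $k$.

Fix an entry. Let $Z_{(n)}$ be its value after $n$ visits, and let $z_n=Z_{(n)}-\underline Z_h(s,a)\ge0$. The update reads
$$Z_{(n-1)}-Y_n=b_n+(z_{n-1}-z_n)/\alpha_n .$$
Since $1/\alpha_n-1/\alpha_{n-1}=1/(H+1)$, summation by parts gives
$$\sum_n(Z_{(n-1)}-Y_n)\le e+\sum_nb_n+\frac1{H+1}\sum_nz_{n-1}\le18H\iota^2+\frac1{H+1}\sum_nz_{n-1}. \tag{9}$$

**Step 4: recursion over steps.** Let $U^k_h(s)$ be the mean of $\exp(\lambda\sum_{j\ge h}R_j)$ from $(h,s)$, under the greedy policy $\pi^k$ in the MDP of run $k$. Then $1\le U^k_h\le e$, and Hoeffding's lemma gives
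$$\log U^k_h\le\lambda V^{k,\pi^k}_h+\lambda^2H^2/8. \tag{10}$$

Below, all tables are evaluated along run $k$. Put $\gamma=e(2\lambda\Gamma+\lambda^2H^2/8)$. Since $V^{k,\pi^k}_h\le Q^{k,\star}_h$ at the action played, (10) gives
$$U^k_h-\underline Z_h\le U^k_h\log(U^k_h/\underline Z_h)\le\gamma .$$
Therefore
$$\zeta^k_h:=Z^k_h-U^k_h+\gamma\ \ge\ Z^k_h-\underline Z_h\ \ge0,\qquad \zeta^k_{H+1}=\gamma .$$

Let $Y^k_h=e^{\lambda R^k_h}Z^k_{h+1}$ and $\mu^k_h=e^{\lambda R^k_h}U^k_{h+1}-U^k_h$. Using $1\le e^{\lambda R^k_h}\le e^\lambda$, we get
$$\zeta^k_h\le(Z^k_h-Y^k_h)+e^\lambda\zeta^k_{h+1}+\mu^k_h .$$
The $\mu^k_h$ are martingale differences with range at most $e^{\lambda H}-1\le2\lambda H$. So for each $h$, $\sum_k\mu^k_h\le\lambda H\sqrt{2K\iota}$ except with probability $e^{-\iota}$.

Let $\Phi_h$ be the sum of $\zeta^k_h$ over the runs that start at or before step $h$. Summing (9) over $(s,a)$ yields
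$$\Phi_h\le\frac{\Phi_h}{H+1}+e^\lambda\Phi_{h+1}+18SAH\iota^2+\lambda H\sqrt{2K\iota}.$$
As $((1+1/H)e^\lambda)^H\le e^2$ and $\Phi_{H+1}\le K\gamma$,
$$\Phi_h\le e^2\big(K\gamma+18SAH^2\iota^2+\lambda H^2\sqrt{2K\iota}\big).$$

**Step 5: regret.** Greediness and Step 2 give $\log Z^k_h\ge\lambda(V^{k,\star}_h-\Gamma)$. Also $\log(Z^k_h/U^k_h)\le(Z^k_h-U^k_h)^+\le\zeta^k_h$. With (10), the runs starting at step $h$ have regret at most
$$K\Gamma+\lambda H^2K/8+\Phi_h/\lambda .$$
Substitute $\lambda$. The coefficient of $K\Gamma$ is $1+2e^3<42$. The coefficient of $\iota H^2\sqrt{SAK}$ is at most $(1+e^3)/8+(18+\sqrt2)e^2<150$. ∎

## Appendix B. Proof of Lemma 2

Let $r,P,Q^\star,V^\star$ refer to the first episode, and let $g=V^\star-Q^\star$. Let $\varepsilon_h$ be the contribution of step $h$ to $\varepsilon:=\Delta_r+H\Delta_p=H\Delta_w$. A superscript $k$ on a table denotes its value at the start of episode $k$.

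**Step 1: reference values.** The scout makes at most $K_1$ runs, with value variation at most $\varepsilon$ by (1). By Lemma 1, its average regret over the $N_0$ runs from any settled $(h,s)$ is at most $\frac14+42SH\varepsilon$.

By Azuma–Hoeffding, the average return of those runs is within $\frac14$ of their average value. Also $\|V^{k,\star}-V^\star\|_\infty\le\varepsilon$. Since $43SH\varepsilon\le\frac12$,
$$V^\star\le\bar V\le V^\star+2\quad\text{at all settled states.} \tag{11}$$

**Step 2: the estimate.** We have $|X_i|\le3H$ and $\theta\le1/(6H)$. For $|x|\le\frac12$ we have $e^{x-x^2}\le1+x$. So $\exp(\sum_i[\pm\theta(X_i-\mathbb E_iX_i)-\theta^2X_i^2])$ are supermartingales, where $\mathbb E_i$ is the conditional mean. Apply Markov's inequality to these, and Azuma–Hoeffding to $Y_i\in[-3,0]$. For all triples and all $n$,
$$\Big|\frac1n\sum_i(X_i-\mathbb E_iX_i)\Big|+\Big|\sum_i\alpha^i_n(Y_i-\mathbb E_iY_i)\Big|\le\beta .$$

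Replacing the model of episode $k_i$ by $(r,P)$ changes $\mathbb E_iX_i$ by at most $\varepsilon_h$, and $\mathbb E_iY_i$ by at most $2\varepsilon_h$. Put $\sigma_h=3\sum_{j\ge h}\varepsilon_j\le1$ and $F^k_h=V^k_h-V^\star_h+\sigma_h$. An entry with records from episodes $k_1<\dots<k_n$ then satisfies
$$Q^k_h-Q^\star_h+\sigma_h=\sum_i\alpha^i_nP_hF^{k_i}_{h+1}+\Lambda+\chi,\qquad 0\le\chi\le6\varepsilon_h+2\beta, \tag{12}$$
where $\Lambda=\sum_i(\frac1n-\alpha^i_n)P_h\bar V^{k_i}_{h+1}$.

The references decrease in time and $\alpha^i_n$ increases in $i$, so $\Lambda\ge0$. Backward induction on $h$, using $\bar V\ge V^\star$, gives $Q^k_h\ge Q^\star_h-\sigma_h$ and $F^k_h\ge0$.

In particular, at settled states $\max_aQ^k_h\ge V^\star_h-1\ge\bar V_h-3$, so the lower clipping is inactive. Moreover, $F\le3$ at settled states and $F\le3H$ everywhere.

**Step 3: summing over episodes.** Sums over $k$ now range over the episodes in which step $h$ precedes any handover. Let $\Phi_h=\sum_kF^k_h(s^k_h)$, with $\Phi_{H+1}=0$. Let $u^k_h$ be the conditional probability that the next state is unsettled. By (3), $\sum_ku^k_h=O(K_1)$.

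At the pair played, the left side of (12) is at least $F^k_h(s^k_h)+g_h(s^k_h,a^k_h)$. First visits contribute $O(SAH)$ in total. We bound the three terms on the right of (12).

- By (4), the first terms sum to at most $(1+\frac1H)\sum_kP_hF^k_{h+1}$. Replace $P_h$ by $P^k_h$, separate the unsettled states, and apply Azuma–Hoeffding on the settled ones. This gives
$$\sum_kP_hF^k_{h+1}\le\Phi_{h+1}+O(\sqrt{K\iota}+HK_1+K\varepsilon_h).$$
- We have $\Lambda\le\frac1n\sum_iP_h(\bar V^{k_i}_{h+1}-\bar V^{k_n}_{h+1})\le\frac{2H}n\sum_iu^{k_i}_h+\varepsilon_h$. Since $\sum_{n\le M}1/n\le\iota$, these terms sum to $O(\iota HK_1+K\varepsilon_h)$.
- By Cauchy–Schwarz and $SA/\theta=\sqrt{SAHK}$, the terms $\chi$ sum to
$$O\Big(K\varepsilon_h+\iota^2\sqrt{SAHK}+\iota\theta\sum_k(X^k_h)^2\Big).$$

Thus $\Phi_h+\sum_kg_h(s^k_h,a^k_h)$ is at most $(1+\frac1H)\Phi_{h+1}$ plus these errors. Both $\Phi$ and $g$ are nonnegative, so unrolling gives
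$$\sum_{h,k}g_h(s^k_h,a^k_h)=O\Big(\iota^2\sqrt{SAH^3K}+\iota H^2K_1+K\varepsilon+\iota\theta\sum_{h,k}(X^k_h)^2\Big). \tag{13}$$

**Step 4: second moments.** In episode $k$, the process $N_h=H-\sum_{j<h}R_j-V^{k,\star}_h(s_h)$ is a submartingale with values in $[0,H]$. Hence
$$\mathbb E\sum_h(N_{h+1}-N_h)^2\le\mathbb EN_{H+1}^2\le H^2 .$$
By (11), $X^k_h$ is within 3 of $N_h-N_{h+1}$, except at the one possible step that enters an unsettled state. So $\sum_h(X^k_h)^2$ has conditional mean $O(H^2)$, and it is always at most $9H^3$.

By (3), the sum over episodes is $O(H^2K)$. Since $K\ge HK_1^2$, the right side of (13) is $O(\iota^2\sqrt{SAH^3K}+K\varepsilon)$.

**Step 5: regret.** Telescoping $V^\star$ along an episode shows that its regret is at most $2\varepsilon+\mathbb E\sum_{h=1}^Hg_h(s_h,a_h)$. The scout's steps add at most $H^2K_1$ to the realized gaps in (13). Applying (3) with $b=H^2$ converts realized gaps to conditional means and completes the proof. ∎

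## Appendix C. Proof of Proposition 1

Fix an epoch and condition on the history before it.

**Step 1: a coupling.** Consider a virtual experiment in which every auditor is active, dismissed auditors keep running, and rejection does not end the epoch. In each episode the leader and all current auditors propose policies. The label is then drawn, and only its owner acts and is updated.

We can generate the real epoch from this experiment and *independent* activation coins. Indeed, each real learner sees the same data as its virtual copy for as long as it runs, and all other real data are discarded.

Call an auditor *flagged* if its virtual score would raise an alarm. Flags are independent of the coins. An alarm is raised exactly when an active, flagged auditor finishes its block.

**Step 2: concentration.** Let $x_m\ge0$ be the regret of the leader's proposal in episode $m$. For an auditor of length $\ell$, let $y_m\ge0$ be the regret of its proposal. Write $x(I),y(I)$ for sums over $I$, and $\hat y(I)$ for the sum of $y_m$ over the episodes with the auditor's label.

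Since $C\ge2H^2\iota$, Azuma–Hoeffding gives, for every prefix $I$ of its block,
$$\Big|F(I)-\frac{x(I)-y(I)}L\Big|\le\rho_\ell,\qquad\Big|\hat y(I)-\frac{y(I)}L\Big|\le\rho_\ell . \tag{14}$$
The second bound also holds for the leader, with $y=x$ and $\ell=K$.

Given the labels, each learner runs on a fixed set of episodes. So on every prefix that is calm for that learner, we may assume $\hat y(I)\le\rho_\ell$, and hence $y(I)\le2L\rho_\ell$. With (14), this has two consequences for a block $J$.

- **(i)** If its auditor is flagged, then $x(J)\ge L\rho_\ell$.
- **(ii)** If $J$ is calm for its auditor, then $F(I)\ge x(I)/L-3\rho_\ell$ on all prefixes. So the auditor is never dismissed, and it is flagged if $x(J)>5L\rho_\ell$.

Let $N(t)$ count the active flagged auditors whose blocks end by time $t$. Let $\mu(t)$ be the sum of $\rho_\ell/\rho_K$ over all flagged auditors whose blocks end by $t$. Condition on the virtual experiment, and apply (3) with a union bound over $t$:
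$$N(t)\le2\mu(t)+\iota,\qquad\mu(t)\le2N(t)+2\iota . \tag{15}$$

Likewise, each class has at most $2\sqrt{K/\ell}+\iota$ active auditors. As $L=O(\iota)$, the sum of $\rho_\ell$ over all active auditors is $O(\iota\rho_K)$.

**Step 3: rejections are justified.** Let $E$ be the set of episodes actually played in the epoch, ending at time $t$. Suppose $E$ is $(b,K)$-calm. Then $x(E)\le2L\rho_K$. The blocks of one class are disjoint, so by (i) each class contributes at most 2 to $\mu(t)$. Hence $N(t)\le4L+\iota$, and the epoch is not rejected.

**Step 4: regret in one epoch.** At most $L$ alarms occur in one episode, so $N(t)\le5L+\iota$. By (15), $\mu(t)=O(\iota)$.

Call a dyadic block $J$ *good* if $J\subseteq E$ and $x(J)\le5L\rho_{|J|}$. Every singleton in $E$ is good, so the maximal good blocks partition $E$. Each of them is either the full window of $K$ episodes or half of a block that is not good.

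By (ii), such a parent block is of one of three kinds:

- it extends beyond $t$, which happens at most once per length;
- it lies in $E$ and has a flagged auditor;
- it lies in $E$ and is not $|J|$-calm.

Let $\Psi(E)$ be the sum of $\rho_{|J|}$ over blocks of the third kind. Then
$$x(E)=O\big(L(\rho_K+\mu(t)\rho_K+\Psi(E))\big)=O\big(\iota^2\rho_K+\iota\Psi(E)\big).$$

An active auditor runs on a prefix $I\subseteq E$ with $F(I)\ge-3\rho_\ell-H\ge-4\rho_\ell$. By (14), its regret is $\hat y(I)\le x(I)/L+6\rho_\ell$. All auditors together therefore cost at most $x(E)+O(\iota\rho_K)$. The remaining episodes cost at most $x(E)$. So the regret of the epoch is $O(\iota^2\rho_K+\iota\Psi(E))$.

**Step 5: summing over epochs.** The blocks of length $\ell$ counted in the sums $\Psi(E)$ are disjoint. There are at most $\min\{M/\ell,\nu(\ell)\}$ of them.

Let $f_K\le\bar M/K$ be the number of rejections at length $K$. Consecutive rejected epochs have different leader types. By Step 3, the interval spanning two of them is not $K$-calm. Thus $f_K\le2\nu(K)+1$.

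At most $\bar M/K$ epochs of length $K$ are not rejected. This number is 1 for $K=\bar M$. For any smaller $K$ that is reached, it equals $2f_{2K}$. Summing the bound of Step 4 proves the proposition. ∎

## Appendix D. Proof of Theorem 3

**Construction.** Let $n=\lfloor S/2\rfloor$, $H_0=\lfloor H/2\rfloor$, $p=1/(2H)$, and
$$\epsilon=\min\Big\{\frac1{16H},\Big(\frac{nAB}{128H^2M}\Big)^{1/3}\Big\},\qquad K=\Big\lceil\frac{\epsilon HM}B\Big\rceil .$$
Then $\epsilon^2K\le\epsilon^2+\epsilon^3HM/B\le nA/(64H)$.

The states are pairs $(i,z)\in[n]\times\{0,1\}$. A spare state, if there is one, is unreachable, absorbing and has reward zero. The index $i$ is drawn uniformly and independently at every step, and $z_1=0$.

At steps $h\le H_0$, the reward is zero and
$$\Pr(z_{h+1}=1)=p+(1-2p)z_h+\epsilon\,\mathbb 1[a_h=a^\star(h,i_h)].$$
At later steps, $z$ is frozen and the reward is $z$. Split the episodes into segments of length $K$. In each segment, draw all the actions $a^\star(h,i)$ afresh, uniformly and independently.

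**Budgets.** The optimal value depends only on $(h,z)$. A wrong action at step $h\le H_0$ has gap
$$\epsilon(1-2p)^{H_0-h}(H-H_0)\in[\epsilon H/4,\ \epsilon H].$$
So each redraw adds at most $\epsilon H$ to $\Delta_Q$, and at most $2\epsilon H_0\le\epsilon H$ to $\Delta$. There are at most $M/K$ redraws, so both budgets are at most $B$.

**Regret.** Fix a segment and a pair $(h,i)$ with $h\le H_0$, and condition on all other best actions. Let $\mathbb P_a$ be the law of the interaction when $a^\star(h,i)=a$ in this segment. Let $\mathbb P_0$ be the law when no action receives the extra $\epsilon$ there.

For $q\in\{p,1-p\}$,
$$\mathrm{kl}(q,q+\epsilon)\le\frac{\epsilon^2}{(q+\epsilon)(1-q-\epsilon)}\le8H\epsilon^2 .$$
The expected number of visits to $(h,i)$ in the segment is at most $K/n$. The chain rule gives
$$\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{8H\epsilon^2K}{nA}\le\frac18 .$$

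Fix an episode of the segment. Let $\hat a$ be the action the algorithm would take at step $h$ if the index were $i$. By the Pinsker and Jensen inequalities,
$$\frac1A\sum_a\mathbb P_a(\hat a\ne a)\ge1-\frac1A-\frac14\ge\frac14 .$$
The actual index is uniform and independent of $\hat a$. Summing over $i$, the algorithm errs at step $h$ with probability at least $\frac14$.

Each episode thus has expected regret at least $H_0\epsilon H/16\ge\epsilon H^2/48$. Multiplying by $M$ gives the claimed bound on average over the environment. Some fixed choice of best actions and initial states therefore attains it. ∎

## Appendix E. Proof of Theorem 4

The learner centers its observations as in semiparametric bandits (Krishnamurthy et al. 2018), and uses a leverage bonus as in Bartlett et al. (2008).

**The learner with parameter $K$.** Let $d=SAH$. Let $\mathcal G$ be the set of tables $g\in\{0,\frac1K,\dots,H\}^d$ with $\min_ag_h(s,a)=0$ for all $(h,s)$. Start with weights $w\equiv1$, and set $\eta=1/(8H^2\sqrt K)$.

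In each episode, let $p\propto w$ have mean $\bar g$ and covariance $\Sigma$. Using the pseudoinverse $\Sigma^+$, define
$$\kappa(g,g')=(g-\bar g)^\top\Sigma^+(g'-\bar g),\qquad\beta_g=\frac{1+\kappa(g,g)}K,\qquad u_g=1+\beta_g .$$

Draw $g'\sim p$, and in each state play an action at which $g'$ vanishes. Let $\tau$ be the trajectory, $G$ its return, and $g(\tau)=\sum_hg_h(s_h,a_h)$. For every $g$, update
$$x_g=\eta\big[g(\tau)+\kappa(g,g')(G+g(\tau))\big],\qquad w(g)\leftarrow w(g)\big(u_g+x_g+x_g^2/u_g\big).$$
The multiplier is always positive.

We claim that on at most $K$ episodes with $\Delta_g\le H\sqrt{d/K}$, the regret is $O(\iota dH^2\sqrt K)$ except with probability $3e^{-\iota}$. Expectations below are conditional on the past.

**Total weight.** We have $\sum_gp(g)\kappa(g,g')=0$ and $\sum_gp(g)\kappa(g,g')\,g=g'-\bar g$. Hence
$$\sum_gp(g)x_g=\eta\,g'(\tau)=0 .$$
Also $\mathbb E\kappa(g,g')^2=\kappa(g,g)$ and $0\le G+g(\tau)\le2H^2$, which give $\mathbb Ex_g^2\le\beta_g/8$.

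Since $\sum_gp(g)\kappa(g,g)\le d$, the expected total weight grows by a factor of at most $1+3d/K$ per episode. By Markov's inequality, the final total weight is at most $|\mathcal G|e^{3d+\iota}$, except with probability $e^{-\iota}$.

**Weight of the true table.** Let $g\in\mathcal G$ be the first episode's gap table, rounded down. In every episode $k$,
$$|g(\tau)-g^k(\tau)|\le H(\Delta_g+1/K)\le\epsilon:=2H^2\sqrt{d/K}.$$

Telescoping gives $\mathbb E[G+g^k(\tau)\mid g']=V^{k,\star}_1(s^k_1)$ for every $g'$. In particular, $\bar r_k=\mathbb Eg^k(\tau)$ is the expected regret of the episode. Since $\mathbb E\kappa(g,g')=0$,
$$\mathbb Ex_g\ge\eta\bar r_k-\eta\epsilon\big(1+\sqrt{\kappa(g,g)}\big)\ge\eta\bar r_k-\eta\epsilon\sqrt{2K\beta_g}\ge\eta\bar r_k-\frac{\beta_g}4-\frac d{8K}.$$

Drop the subscript $g$. For all real $y$ we have $(1+y+y^2)^{-1}\le1-y+y^2$. Also $\eta\bar r_k\le\frac18$ and $1-u^{-2}\le2\beta/u$. Therefore
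$$\mathbb E\frac1{u+x+x^2/u}\le\frac1u-\frac{\mathbb Ex}{u^2}+\frac{\mathbb Ex^2}{u^3}\le1-\eta\bar r_k+\frac d{8K}-\frac\beta u\Big(1-\frac14-\frac14-\frac18\Big).$$

So $\exp\big(\sum_k(\eta\bar r_k-\frac d{8K})\big)/w(g)$ is a supermartingale. Markov's inequality and the bound on the total weight give
$$\eta\sum_k\bar r_k\le\log|\mathcal G|+4d+2\iota=O(d\iota).$$
By Azuma–Hoeffding, the regret of the sampled policies exceeds $\sum_k\bar r_k$ by at most $H\sqrt{K\iota}$. This proves the claim.

**Conclusion.** Use this learner as both $\mathcal A_1$ and $\mathcal A_2$ in Audit-Restart, with $C=c'\iota^2d^2H^4$. The claim gives $\nu(K)\le\Delta_g\sqrt{K/C_0}$ for $C_0=dH^2$. Proposition 1 and (7) yield
$$\mathcal R=\widetilde O\big(dH^2\sqrt M+(dH^2)^{5/6}\Delta_g^{1/3}M^{2/3}\big).$$
Substituting $d=SAH$ and $M=T/H$ gives the theorem. ∎
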